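# A Tangent-Line Proof of the Generalized Fano Inequality for Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalized Fano inequality of Majumdar (2023), which bounds the Bayes risk from below for an arbitrary nonnegative loss. The proof integrates one tangent line of the exponential function against the product of the marginals. It uses no variational formula, tilted measure or data-processing inequality, and it holds on arbitrary measurable spaces. We then recover the general lower bounds on the prioritized risk from the same paper. An example shows that the bound can be attained, and that the one analytic fact we use is itself a special case of the theorem.

## 1 Introduction

How much information theory is needed to show that uninformative data force a large loss? Majumdar (2023) studies learners whose prior knowledge may be wrong, and measures their performance by a weighted worst-case quantity called the *prioritized risk*. The weights can make the loss unbounded. That paper's main general tool, its Theorem 5.1, is therefore a Fano inequality with no boundedness assumption.

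The original proof applies the Donsker–Varadhan inequality with an auxiliary distribution on datasets. It then optimizes over learners and over that distribution. A second route combines data processing with a lower bound from rate-distortion theory. We show that the definition of mutual information is the only information theory required.

**Statement of contributions.**

- We prove the theorem at full strength by integrating one scalar inequality. The whole proof is the usual proof that mutual information is nonnegative, with one extra observation. It also avoids an invalid step in the original argument (Sec. 3).
- We obtain Fano's method for the prioritized risk as a special case, with no reduction to testing, and give short proofs of the other general estimation bounds (Sec. 4).
- We show that the theorem is sharp and that it implies our scalar inequality (Sec. 5).

The scalar inequality and its use in converse bounds are classical (Sec. 6). Our contribution is to remove the intermediate results, and we claim no new technique.

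## 2 Background: risks and mutual information

Let $\Theta$, $\mathcal X$ and $\mathcal A$ be nonempty measurable spaces of parameters, observations and actions. Let $\theta\mapsto P_\theta$ be a Markov kernel from $\Theta$ to $\mathcal X$, and let $L:\Theta\times\mathcal A\to[0,\infty)$ be a loss. All functions are measurable, logarithms are natural, and $0\log0=0$. We write $x$ for a whole dataset in $\mathcal X^n$.

**Bayes and prioritized risk.** A learner $\sigma:\mathcal X^n\to\mathcal A$ has risk $\mathcal R(\sigma,\theta)=\int L(\theta,\sigma(x))\,P_\theta^n(dx)$. For a distribution $p$ on $\Theta$ and a weight $\pi:\Theta\to(0,\infty)$, set

$$
\mathcal R_{\rm Bayes}(p,L)=\inf_\sigma\int\mathcal R(\sigma,\theta)\,p(d\theta),
\qquad
\mathcal R_{\rm prior}(\pi,L)=\inf_\sigma\sup_\theta\ \pi(\theta)\mathcal R(\sigma,\theta).
$$

**Mutual information.** Let $P$ be the joint law of $(\theta,X_1^n)$ when $\theta\sim p$. Let $m$ be the marginal law of $X_1^n$, and put $Q=p\otimes m$. If $P$ has a density $r$ with respect to $Q$, then by definition

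$$
I(\theta;X_1^n)=\int r\log r\,dQ .
$$

The integral is well defined because its integrand is bounded below. If there is no density, $I(\theta;X_1^n)=\infty$.

## 3 Generalized Fano inequality via a tangent line

**Theorem 3.1** (Generalized Fano inequality; Majumdar, 2023, Thm. 5.1). *For every distribution $p$ on $\Theta$ and every $\lambda>0$,*

$$
\mathcal R_{\rm Bayes}(p,L)\ \ge\ \frac1\lambda\Big[\rho^\star_{\lambda,L}-I(\theta;X_1^n)\Big],
\qquad
\rho^\star_{\lambda,L}:=-\sup_{a\in\mathcal A}\log\int e^{-\lambda L(\theta,a)}\,p(d\theta).
$$

Each integral in the supremum lies in $(0,1]$, so $\rho^\star=\rho^\star_{\lambda,L}$ is finite.

*Proof.* Fix a learner $\sigma$ with average risk $R=\int L(\theta,\sigma(x))\,dP$. We may assume that $R$ and $I=I(\theta;X_1^n)$ are finite. Put

$$
u(\theta,x)=\rho^\star-\lambda L(\theta,\sigma(x)).
$$

For each $x$, the definition of $\rho^\star$ with $a=\sigma(x)$ gives $\int e^{u(\theta,x)}\,p(d\theta)\le1$. Hence $\int e^u\,dQ\le1$ by Tonelli's theorem.

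The exponential function lies above its tangent at $\log r$, so

$$
e^u\ \ge\ r+ru-r\log r. \tag{1}
$$

This also holds where $r=0$. The three terms on the right are $Q$-integrable because $r\,dQ=dP$ and $R,I<\infty$. Integrating (1) against $Q$ gives

$$
1\ \ge\ 1+(\rho^\star-\lambda R)-I .
$$

Thus $R\ge(\rho^\star-I)/\lambda$ for every learner. ∎

Under $Q$ the data are independent of $\theta$, so no learner does better than the best fixed action. Inequality (1) transfers this limit to the true law $P$ at a cost of $I$.

**Corollary 3.2** (Prioritized risk; Majumdar, 2023, Cor. 5.2). *Let $L^\pi(\theta,a)=\pi(\theta)L(\theta,a)$. For every $p$ and every $\lambda>0$,*

$$
\mathcal R_{\rm prior}(\pi,L)\ \ge\ \frac1\lambda\Big[\rho^\star_{\lambda,L^\pi}-I(\theta;X_1^n)\Big].
$$

*Proof.* Bound the supremum over $\theta$ below by the $p$-average, and apply Theorem 3.1 to $L^\pi$. ∎

**Remark 3.3** (Relationship to the original proof). Appendix A of Majumdar (2023) moves the supremum over actions inside the expectation over $\theta$. It then equates $\mathbb E_\theta\sup_a e^{-\lambda L(\theta,a)}$ with $\sup_a\mathbb E_\theta\, e^{-\lambda L(\theta,a)}$. These can differ: for a uniform bit $\theta$ and the zero-one loss, they equal $1$ and $(1+e^{-\lambda})/2$. The step is easily repaired by fixing the dataset first, as we do above.

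## 4 Consequences for prioritized risk: estimation problems

Now let $\mathcal A=\Theta$ and let $L$ be a pseudometric. Fix $\delta>0$ and a family $\{\theta_v\}_{v\in\mathcal V}$ of finite size $M\ge2$. Let $V$ be uniform on $\mathcal V$, draw the data from $P_{\theta_V}^n$, and write

$$
\ell_v(a)=\pi(\theta_v)L(\theta_v,a).
$$

The family is a *$(\delta,\pi)$-packing* if the balls $\{a:\ell_v(a)<\delta\}$ are pairwise disjoint. The statements below cover the four results in Section 4 of Majumdar (2023). They are proved in Appendix A and play no part in Sec. 3.

### 4.1 Fano's method as a special case

**Corollary 4.1.** *For every $(\delta,\pi)$-packing,*

$$
\mathcal R_{\rm prior}(\pi,L)\ \ge\ \delta\left[1-\frac{I(V;X_1^n)+\log2}{\log M}\right].
$$

The proof takes $\lambda=(\log M)/\delta$ in Corollary 3.2. It needs neither a test function nor the classical Fano inequality.

### 4.2 Testing, Le Cam and Assouad bounds

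The remaining bounds follow from standard arguments (Yu, 1997) applied to the loss $L^\pi$. We include them for completeness.

**Proposition 4.2.**

(a) *Given a $(\delta,\pi)$-packing and a learner $\sigma$, let $\Psi(x)$ minimize $v\mapsto\ell_v(\sigma(x))$. Then*

$$
\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta)\ge\delta\,\mathbb P(\Psi(X_1^n)\ne V).
$$

(b) *If $\{\theta_0,\theta_1\}$ is a $(\delta,\pi)$-packing, then*

$$
\mathcal R_{\rm prior}(\pi,L)\ge\frac\delta2\Big[1-\|P^n_{\theta_0}-P^n_{\theta_1}\|_{\rm TV}\Big].
$$

(c) *Let $\mathcal V=\{-1,1\}^d$. Suppose that some $\hat v:\Theta\to\mathcal V$ satisfies $\ell_v(a)\ge2\delta\sum_j\mathbf 1\{\hat v(a)_j\ne v_j\}$ for all $v$ and $a$. Write $\mathbb P_{\pm j}$ for the law of the data given $V_j=\pm1$. Then*

$$
\mathcal R_{\rm prior}(\pi,L)\ge\delta\sum_{j=1}^d\ \inf_{\Psi:\mathcal X^n\to\{-1,1\}}\Big[\mathbb P_{+j}(\Psi\ne1)+\mathbb P_{-j}(\Psi\ne-1)\Big].
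$$

## 5 Examples

Take $\Theta=\mathcal X=\mathcal A=\mathbb R/\mathbb Z$, with $p$ uniform and $n=1$. The learner observes $X=\theta+N$, where $N$ is independent of $\theta$ and has density $g$. The loss is $L(\theta,a)=f(a-\theta)$ for some $f\ge0$.

Here $m$ is uniform and $r(\theta,x)=g(x-\theta)$. Therefore $I=\int g\log g$ and $\rho^\star=-\log\int e^{-\lambda f}$. The learner $\sigma(x)=x$ has risk $\int fg$, so Theorem 3.1 gives

$$
\lambda\int fg+\int g\log g\ \ge\ -\log\int e^{-\lambda f}. \tag{2}
$$

### 5.1 Matched noise: the bound is attained

For any $f$ and $\lambda$, choose $g=e^{\rho^\star-\lambda f}$. Then $\log g=\rho^\star-\lambda f$, and (2) is an equality. Thus the identity learner is Bayes optimal and the theorem gives its exact risk.

### 5.2 Uniform noise: the theorem implies (1)

Choose $g\equiv1$ and $\lambda=1$. Let $f$ equal $b\ge0$ on an arc of length $t$, and $c\ge0$ elsewhere. Then (2) reads

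$$
e^{-tb-(1-t)c}\le te^{-b}+(1-t)e^{-c}.
$$

This says that the exponential is convex on $(-\infty,0]$, and hence on $\mathbb R$ by translation. That convexity is equivalent to (1). Apart from basic integration, our proof therefore uses only an elementary special case of the theorem.

## 6 Related work

**Variational formulas.** Inequality (1) is the Fenchel–Young inequality for $r\log r$. Its integrated form is the unnormalized variational bound on relative entropy used by Nguyen, Wainwright and Jordan (2010). Majumdar (2023) uses the normalized Donsker–Varadhan form. The usual proof of that form constructs a tilted probability measure, splits a log-likelihood ratio, and invokes nonnegativity of relative entropy. No normalization is needed here, because the definition of $\rho^\star$ already gives $\int e^u\,dQ\le1$.

**Rate-distortion converses.** The closest earlier arguments are the dual lower bounds on the rate-distortion function due to Gallager (1968, Ch. 9) and Berger (1971, Ch. 2), which Csiszár (1974) treats on general alphabets. The classical proof applies $\log t\le t-1$, an equivalent of (1), to the joint law of source and reproduction. Our proof is that calculation applied to the parameter and the data, which removes the data-processing step.

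In particular, the substance of Theorem 3.1 predates 2023. Lemma 2 of Riegler, Koliander and Bölcskei (2018), with reference measure $p$, bounds the rate-distortion function below by $\rho^\star_{\lambda,L}-\lambda D$ at distortion $D$, under mild side conditions. Kostina and Verdú (2013, Thm. 1) bound excess-distortion probabilities with a similar exponential-moment estimate, and they also work directly with the channel's information density. Merhav (2026) derives Shannon lower bounds from related Kraft-type inequalities.

**Generalized Fano inequalities.** X. Chen et al. (2016), Gerchinovitz et al. (2020), Esposito et al. (2024) and F. Chen et al. (2024) develop bounds for general divergences, mainly through events or bounded losses. Bongole et al. (2026) treat bounded transforms of the loss by applying data processing to a randomized bit. These frameworks cover divergences and risk criteria that we do not consider.

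## 7 Discussion and conclusions

Each route to Theorem 3.1 uses the definition of $\rho^\star$ to bound an exponential moment. The table lists what else it needs.

| Route | Further ingredients |
|---|---|
| Majumdar (2023), repaired | Donsker–Varadhan, and the identity $I=\inf_q\mathrm{KL}(P\,\Vert\,p\otimes q)$ |
| The same, with $q=m$ from the start | Donsker–Varadhan (tilting, splitting the logarithm, nonnegativity of KL) |
| Rate-distortion theory | Data processing, and the dual bound (proved by a form of (1)) |
| This paper | Inequality (1), integrated once |

Integrating (1) with $u\equiv0$ is the standard proof that relative entropy is nonnegative. So the step that serves as the innermost lemma of the Donsker–Varadhan route proves the whole theorem once $u$ is chosen suitably.

The saving is modest, because the earlier routes are already short. An expert who expanded their lemmas and deleted the unnecessary steps would reach essentially this argument. Sec. 5.2 indicates that there is little left to remove.

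### 7.1 Future work

Tangent lines of other convex functions lead to bounds involving other divergences, as in Esposito et al. (2024). It would be useful to know how to choose that function for a given weight $\pi$, especially when the mutual information is infinite and Corollary 3.2 is vacuous.

## Appendix A: Proofs for Section 4

**Proof of Corollary 4.1.** Let $p$ be uniform on the packing. Its points are distinct, since each lies in its own ball, so $I(\theta;X_1^n)=I(V;X_1^n)$. Take $\lambda=(\log M)/\delta$. For any action $a$, at most one index has $\ell_v(a)<\delta$. Hence

$$
\frac1M\sum_v e^{-\lambda\ell_v(a)}\le\frac1M+e^{-\lambda\delta}=\frac2M .
$$

Thus $\rho^\star_{\lambda,L^\pi}\ge\log M-\log2$, and Corollary 3.2 gives the claim. ∎

**Proof of Proposition 4.2.** Fix $\sigma$ and put $S=\mathbb E\,\ell_V(\sigma(X_1^n))$. Since $\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta)\ge S$, it suffices to bound $S$ below.

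(a) If $v\ne\Psi(x)$, then $\ell_v(\sigma(x))\ge\delta$. Otherwise $\sigma(x)$ would lie in the balls of both $v$ and $\Psi(x)$. So $S\ge\delta\,\mathbb P(\Psi(X_1^n)\ne V)$.

(b) Disjointness of the two balls gives $\ell_0+\ell_1\ge\delta$. The measure $\nu=P^n_{\theta_0}\wedge P^n_{\theta_1}$ lies below both laws and has mass $1-\|P^n_{\theta_0}-P^n_{\theta_1}\|_{\rm TV}$. Therefore

$$
2S\ge\int(\ell_0+\ell_1)(\sigma(x))\,\nu(dx)\ge\delta\Big[1-\|P^n_{\theta_0}-P^n_{\theta_1}\|_{\rm TV}\Big].
$$

(c) Put $\Psi_j(x)=\hat v(\sigma(x))_j$. Each $V_j$ is a uniform sign, so the hypothesis gives

$$
S\ge2\delta\sum_j\mathbb P(\Psi_j(X_1^n)\ne V_j)=\delta\sum_j\Big[\mathbb P_{+j}(\Psi_j\ne1)+\mathbb P_{-j}(\Psi_j\ne-1)\Big].
$$

Each bracket is at least its infimum over tests. ∎
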